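\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\cnt}{n_e}
\DeclareMathOperator{\near}{near}

\begin{document}

\title[Lanczos runs and inertia counts]{Optimal tradeoffs between Lanczos runs and inertia counts for locating a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{spectral gap, Fermi level, inertia, Lanczos algorithm, query lower bound}

\begin{abstract}
In this paper we study the cost of locating the gap between the $k$-th and $(k+1)$-th eigenvalues of a real symmetric $n\times n$ matrix $A$, where $k\le n/2$, the spectrum lies in $[0,1]$ and the gap has width at least $\gamma$. Algorithms may apply functions of $A$ to vectors and may compute the inertia of $F$ shifted matrices; they work in exact arithmetic and must succeed with probability $2/3$. We show that $O(k^{1/(2^{F+1}-1)})$ Lanczos runs of length $O(\gamma^{-1}\log n)$ suffice. If $\gamma<(8F+8)^{-(F+1)}$, this number of starting vectors is optimal up to an absolute constant among all adaptive randomized algorithms of this kind. With a single run, $\log_2\log_2(2k)+O(1)$ inertia computations suffice, and they are necessary for sufficiently narrow gaps. For every gap width and every number of starting vectors, we determine the optimal $F$ up to an additive $O(1+\sqrt F)$.
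\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a real symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let an index $k$ be given. We are interested in the cost of finding a point $\mu\in(\lambda_k,\lambda_{k+1})$. In electronic structure computations, $k$ is the number of occupied states and $\mu$ is a Fermi level. We assume that the spectrum lies in $[0,1]$ and that $\lambda_{k+1}-\lambda_k\ge\gamma$ for a known $\gamma$. Replacing $A$ by $I-A$ if necessary, we also assume $k\le n/2$.

Two tools are commonly used for this task. The first is an $LDL^T$ factorization of $A-\mu I$, whose inertia gives the exact number of eigenvalues below $\mu$. We call this operation a \emph{count}. Bisection locates the gap with about $\log_2(1/\gamma)$ counts, each requiring a new factorization; see, e.g., \cite{Lee}. The second tool is Hutchinson's trace estimator combined with the Lanczos algorithm. Benzi, Rinelli and Simunec \cite{BRS} analyzed it as a method for detecting all wide gaps at once, and found that a single random vector is the best choice for that purpose.

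Their method does not say which of the detected gaps is the $k$-th, because one vector estimates the number of eigenvalues below that gap with an error of order $\sqrt k$. They suggest two remedies \cite[Section~4.3]{BRS}: use more vectors, or check a candidate gap with one factorization. Here we determine how far any combination of these remedies can go. In the following summary, success is required with probability $2/3$, and factorizations are used only for their inertia and for linear solves.

Our first result concerns a fixed budget of $F$ counts. If $\gamma<(8F+8)^{-(F+1)}$, the optimal number of starting vectors is
\[
 s=\Theta\big(k^{1/(2^{F+1}-1)}\big),
\]
with absolute constants (Theorem~\ref{thm:vectors}). Thus zero, one, two and three counts require order $k$, $k^{1/3}$, $k^{1/7}$ and $k^{1/15}$ vectors. The upper bound holds for every $\gamma$, and uses independent Lanczos runs of length $O(\gamma^{-1}\log n)$. The lower bound allows vectors and shifts to be chosen adaptively in any order, and each vector $\vec x$ to yield $f(A)\vec x$ for all functions $f$. It therefore applies to matrix-vector products, shifted solves and even exact spectral projections.

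Our second result gives the optimal number of counts for all $n$, $k$, $\gamma$ and $s\ge1$, up to an error of the order of its square root plus a constant (Theorem~\ref{thm:counts}). For the single vector used in \cite{BRS}, it has two consequences. First, $\log_2\log_2(2k)+O(1)$ counts suffice however narrow the gap is, and for sufficiently small $\gamma$ this is optimal up to an additive constant. Second, as $\gamma\to0$, a number $(\frac12+o(1))\log_2(1/\gamma)$ of counts suffices however large $k$ is. So one Lanczos run halves the number of factorizations in bisection, and for sufficiently large $k$ the factor $\frac12$ is optimal.

Section~\ref{sec:overview} introduces the cost model and a basic algorithm, which is analyzed and refined in Section~\ref{sec:analysis}. The hard matrices are constructed in Section~\ref{sec:lower}. Section~\ref{sec:final} combines the two sides and compares the outcome with earlier work, and Section~\ref{sec:conclusions} concludes.

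\section{Algorithm overview}\label{sec:overview}

Fix $1\le k\le n/2$ and $0<\gamma<1$. Let $\cA=\cA(n,k,\gamma)$ be the set of real symmetric $n\times n$ matrices with spectrum in $[0,1]$ and $\lambda_{k+1}-\lambda_k\ge\gamma$. An algorithm knows $n$, $k$ and $\gamma$, and it \emph{succeeds} if its output lies in $(\lambda_k,\lambda_{k+1})$. We write $\cnt(\mu)$ for the number of eigenvalues smaller than $\mu$. Arithmetic is exact, $\log$ is the natural logarithm, and all implied constants are absolute.

\subsection{Cost model}

The matrix is accessed through two operations.
\begin{itemize}
\item A \emph{count} at $\mu\in\R$ returns the numbers of negative, zero and positive eigenvalues of $A-\mu I$.
\item A \emph{probe} at $\vec x\in\R^n$ returns all pairs $(\lambda,\Pi_\lambda\vec x)$ with $\Pi_\lambda\vec x\ne0$, where $\Pi_\lambda$ is the orthogonal projector onto $\ker(A-\lambda I)$.
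\end{itemize}
An \emph{$(s,F)$-algorithm} is a measurable, possibly randomized procedure that makes at most $s$ probes and $F$ counts, adaptively and in any order. Unless otherwise stated, $s\ge1$.

A probe determines $f(A)\vec x$ for every $f$. A matrix-vector product, a shifted solve, or a whole Lanczos run therefore costs one probe. We allow this much in order to strengthen the lower bounds; our algorithms use only short Lanczos runs.

\subsection{Hutchinson's estimator as a random walk}

Let $\vec x_1,\dots,\vec x_s$ be independent standard Gaussian vectors, and let $\vec u_1,\dots,\vec u_n$ be orthonormal eigenvectors of $A$. Hutchinson's estimator can be written as
\[
 \operatorname{tr}^{\mathrm H}_s(f(A)):=\frac1s\sum_{i=1}^s\vec x_i^Tf(A)\vec x_i=\sum_{j=1}^ny_jf(\lambda_j),
 \qquad y_j:=\frac1s\sum_{i=1}^s(\vec u_j^T\vec x_i)^2 .
\]
The $y_j$ are independent copies of $\chi^2_s/s$, with mean $1$ and variance $2/s$. As shown in \cite[Section~3.2]{BRS},
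\begin{equation}\label{eq:smalljump}
 \prob(y_j\le t)\le(te^{1-t})^{s/2},\qquad 0<t<1 .
\end{equation}
Extend $(y_j)$ to all $j\in\mathbb Z$ by independent copies, and define $Y$ by $Y(0)=0$ and $Y(j)-Y(j-1)=y_j$. The estimate of $\cnt(\mu)$ is $Y(\cnt(\mu))$. Its error, measured from the target gap, is described by the centered two-sided random walk
\[
 R(i):=Y(k+i)-Y(k)-i,\qquad i\in\mathbb Z .
\]

\subsection{Candidate shifts}

As in \cite[Section~4.2]{BRS}, we enclose the estimator between two bounds and retain the shifts where they are close. We obtain the bounds from the following known fact.

\begin{proposition}[{\cite[Lemma~25]{GSLW}}]\label{prop:sign}
For $a\in(0,1)$ and $\eta\in(0,\frac12)$ there is a real polynomial $g$ of degree $O(a^{-1}\log(1/\eta))$ such that $|g|\le1$ on $[-2,2]$ and $|g(x)-\operatorname{sign}(x)|\le\eta$ for $a\le|x|\le2$.
\end{proposition}

From now on, $\varepsilon:=10^{-6}$ and $N:=\lceil2/\gamma\rceil$. We have not optimized numerical constants.

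\begin{lemma}\label{lem:candidates}
Let $A\in\cA$ and $0<\delta\le\frac13$. From $m=O(\gamma^{-1}\log(n/\delta))$ Lanczos iterations on each $\vec x_i$, one can compute a set $\cC$ of at most $N$ shifts, almost surely none of them an eigenvalue, and numbers $z(\mu)$, $\mu\in\cC$, that are more than $\varepsilon$ apart and satisfy
\begin{equation}\label{eq:z}
 Y(\cnt(\mu))-\varepsilon\le z(\mu)\le Y(\cnt(\mu)).
\end{equation}
With probability at least $1-\delta/10-1/(100s)$, the set $\cC$ contains a point $\mu_*\in(\lambda_k,\lambda_{k+1})$.
\end{lemma}

\begin{proof}
Take a grid in $[0,1]$ with spacing $\gamma/2$ and a uniformly random offset. Almost surely it has at most $N$ points and avoids the spectrum. Apply Proposition~\ref{prop:sign} with $a=\gamma/8$ and $\eta=\varepsilon\delta/(20n)$. For each grid point put
\[
 f^\pm_\mu(x):=\tfrac12\big(1-g(x-\mu\mp a)\pm\eta\big),\qquad
 z^\pm(\mu):=\operatorname{tr}^{\mathrm H}_s(f_\mu^\pm(A)).
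\]
On $[0,1]$ we have $f^-_\mu(x)\le\mathbf 1_{x<\mu}\le f^+_\mu(x)$, and $f_\mu^+(x)-f_\mu^-(x)\le2\eta$ whenever $|x-\mu|\ge\gamma/4$. In particular $z^-(\mu)\le Y(\cnt(\mu))\le z^+(\mu)$. Lanczos quadrature with $m$ iterations is exact for polynomials of degree at most $2m-1$ \cite{GM}, so the same $s$ runs give all the values $z^\pm(\mu)$.

Retain the grid points with $z^+-z^-\le\varepsilon$, and set $z=z^-$. Let $\cC$ be a maximal subset of the retained points whose $z$-values are more than $\varepsilon$ apart. Then \eqref{eq:z} holds.

Some grid point $\mu^\circ$ lies in $[\lambda_k+\gamma/4,\lambda_{k+1}-\gamma/4]$. It satisfies $z^+(\mu^\circ)-z^-(\mu^\circ)\le2\eta Y(n)$, so it is retained if $Y(n)\le10n/\delta$. By Markov's inequality this fails with probability at most $\delta/10$. If $\mu^\circ$ is retained, maximality gives $\mu_*\in\cC$ with $|z(\mu_*)-z(\mu^\circ)|\le\varepsilon$, and hence $|Y(\cnt(\mu_*))-Y(k)|\le2\varepsilon$. This forces $\cnt(\mu_*)=k$ unless $\min\{y_k,y_{k+1}\}\le2\varepsilon$. By \eqref{eq:smalljump}, the last event has probability at most $2(2e\varepsilon)^{s/2}\le1/(100s)$.
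\end{proof}

\subsection{Correcting the estimator with a count}

We call the elements of $\cC$ \emph{candidates}. To find $\mu_*$ we have to determine $z_*:=z(\mu_*)$, and our first guess for it is $\tau_0:=k$. A count at a candidate $\mu$ reveals the error of the estimator at that point, and suggests the corrected guess
\[
 \tau(\mu):=k+z(\mu)-\cnt(\mu).
\]
By \eqref{eq:z},
\begin{equation}\label{eq:tau}
 |\tau_0-z_*|\le|R(-k)|+\varepsilon,\qquad|\tau(\mu)-z_*|\le|R(\cnt(\mu)-k)|+\varepsilon .
\end{equation}
Thus only the eigenvalues between $\mu$ and the target contribute to the new error. Let $\near(\tau)$ be a candidate whose $z$-value is closest to $\tau$. Since $\mu_*$ is a candidate,
\begin{equation}\label{eq:near}
 |z(\near(\tau))-z_*|\le2|\tau-z_*| .
\end{equation}
Repeating the correction gives Algorithm~\ref{alg:basic}, a form of interpolation search. Here and below, an algorithm returns an arbitrary value if $\cC$ is empty or if it would exceed its budget.

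\begin{algorithm}
\caption{Interpolation search for the $k$-th gap}\label{alg:basic}
\begin{algorithmic}[1]
\Require $A\in\cA(n,k,\gamma)$, number of vectors $s$, number of counts $F$, parameter $\delta$
\State Compute $\cC$ and $z$ from $s$ Lanczos runs, as in Lemma~\ref{lem:candidates}
\State $\mu_1\gets\near(k)$
\For{$t=1,\dots,F$}
\State Obtain $\cnt(\mu_t)$ with a count
\State $\mu_{t+1}\gets\near\big(k+z(\mu_t)-\cnt(\mu_t)\big)$
\EndFor
\State \Return $\mu_{F+1}$
\end{algorithmic}
\end{algorithm}

\section{Algorithm analysis}\label{sec:analysis}

\subsection{Accuracy of the corrected guesses}

The shifts depend on the sample vectors, so we need an error bound that holds for all candidates simultaneously.

\begin{lemma}\label{lem:ladder}
Let $K\ge2$ and $\rho_0\ge K/4$. Suppose that $u:=\delta s\rho_0/(2000K^2)\ge1$, and define
\[
 \rho_\ell:=2^\ell u^{2^\ell-1}\rho_0,\qquad\ell\ge1 .
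\]
There is an event of probability at least $1-\delta/10$ on which, provided $\mu_*$ exists, the following hold for all $\ell\ge1$ and $\mu\in\cC$:
\begin{enumerate}
\item[(i)] if $k\le2\rho_\ell$, then $|\tau_0-z_*|\le\rho_{\ell-1}/K$;
\item[(ii)] if $|z(\mu)-z_*|\le\rho_\ell$, then $|\tau(\mu)-z_*|\le\rho_{\ell-1}/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i_\ell=\lceil2\rho_\ell\rceil$, which is at most $3\rho_\ell$ because $\rho_\ell\ge1$. Kolmogorov's maximal inequality, applied to each side of $R$, gives
\[
 \prob\Big(\max_{|i|\le i_\ell}|R(i)|>\frac{\rho_{\ell-1}}{2K}\Big)
 \le2\cdot\frac{2i_\ell}{s}\cdot\frac{4K^2}{\rho_{\ell-1}^2}
 \le\frac{48K^2\rho_\ell}{s\rho_{\ell-1}^2}
 =\frac{192K^2u}{2^\ell s\rho_0}\le\frac{\delta}{10\cdot2^\ell}.
\]
These probabilities sum to at most $\delta/10$. Assume that none of the events occurs. Since $\varepsilon\le\frac18\le\rho_{\ell-1}/(2K)$, statement (i) follows from \eqref{eq:tau}.

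If $|\cnt(\mu)-k|\ge i_\ell$, then the monotonicity of $Y$ and \eqref{eq:z} give
\[
 |z(\mu)-z_*|\ge2\rho_\ell-\rho_{\ell-1}/(2K)-\varepsilon>\rho_\ell .
\]
The hypothesis of (ii) therefore implies $|\cnt(\mu)-k|<i_\ell$, and \eqref{eq:tau} applies again.
\end{proof}

\subsection{Interpolation search}

With $K=2$, Lemma~\ref{lem:ladder} and \eqref{eq:near} show that each count reduces the bound on $|z(\mu_t)-z_*|$ from $\rho_\ell$ to $\rho_{\ell-1}$. The number of scales to be crossed is measured by
\begin{equation}\label{eq:H}
 H=H(k,s):=\min\{h\ge1:(2s)^{2^h-1}\ge k\},
\end{equation}
where $h$ ranges over the integers. For example, $H(k,1)=\log_2\log_2(2k)+O(1)$.

\begin{proposition}\label{prop:interp}
Let $A\in\cA$.
\begin{enumerate}
\item[(a)] If $0<\delta\le\frac13$ and $s\ge16000\,\delta^{-1}k^{1/(2^{F+1}-1)}$, then Algorithm~\ref{alg:basic} succeeds with probability at least $1-\delta$.
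\item[(b)] For every $s\ge1$, the gap can be located with probability at least $\frac23$ using $s$ Lanczos runs of length $O(\gamma^{-1}\log n)$ and $H+O(1)$ counts.
\end{enumerate}
\end{proposition}

\begin{proof}
We work on the events of Lemmas~\ref{lem:candidates} and~\ref{lem:ladder}, with $K=2$, and take $\delta=\frac13$ in (b). In both parts these events fail with total probability at most $\delta/5+1/(100s)\le\delta$.

(a) Take $\rho_0=\frac12$. Then $u=\delta s/16000\ge1$ and $2\rho_{F+1}\ge u^{2^{F+1}-1}\ge k$. Induction gives $|z(\mu_t)-z_*|\le\rho_{F+1-t}$ for $1\le t\le F+1$. The output $\mu=\mu_{F+1}$ therefore satisfies $|z(\mu)-z_*|\le\frac12$, and (ii) with $\ell=1$ gives $|\tau(\mu)-z_*|\le\frac14$. Hence the integer $\cnt(\mu)-k=z(\mu)-\tau(\mu)$ has modulus at most $\frac34$, so it vanishes. As $\mu$ is not an eigenvalue, it lies in the gap.

(b) Take $\rho_0=48000$, so that $u=2s$ and $\rho_H\ge k$. After $H-1$ counts we have $|z(\mu_H)-z_*|\le\rho_0$. At most $2\rho_0/\varepsilon+1$ candidates have $z$-values within $\rho_0$ of $z(\mu_H)$, and $\mu_*$ is one of them. Bisection on this list takes $O(1)$ further counts.
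\end{proof}

\begin{remark}\label{rem:finish}
In part (b) we have $\rho_\ell\ge2^{2^\ell-1}$. So, on the same events, $O(\log\log\rho)$ counts find $\mu_*$ from any candidate known to satisfy $|z(\mu)-z_*|\le\rho$, where $\rho\ge4$.
\end{remark}

\subsection{Reusing counts when the gap is wide}

If there are few candidates, a well-chosen count often serves for several consecutive scales. To quantify this, let $\varphi:[0,\infty)\to[0,1)$ be the piecewise linear function with nodes
\[
 \varphi(\log b)=1-1/b,\qquad b=1,2,3,\dots,
\]
and define
\begin{equation}\label{eq:Phi}
 G:=\log(1/\gamma),\qquad\Phi=\Phi(H,G):=H\,\varphi(G/H).
\end{equation}
Since $\varphi$ interpolates $1-e^{-t}$, it is increasing and concave. It is thus the minimum of its affine pieces $\alpha+\beta t$, all of which have $\alpha,\beta\in[0,1]$. It follows that $\Phi(H,G)$ is the minimum of the forms $\alpha H+\beta G$, and is $1$-Lipschitz in each argument. Moreover,
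\begin{equation}\label{eq:Phibounds}
 \tfrac12\min\{H,G/\log2\}\le\Phi\le\min\{H,G/(2\log2)\},
\end{equation}
with $\Phi=G/(2\log2)$ whenever $H\ge G/\log2$.

\begin{lemma}\label{lem:choice}
Let $\alpha+\beta t$ be an affine piece of $\varphi$, and let $w_1,\dots,w_d>0$ have sum $1$. There is a probability vector $(\nu_i)$ with $1-\nu_i\le\alpha+\beta\log(1/w_i)$ for all $i$.
\end{lemma}

\begin{proof}
It suffices to show that the positive numbers among $1-\alpha+\beta\log w_i$ have sum at most $1$. If there are $j\ge1$ of them, the concavity of the logarithm bounds their sum by
\[
 j(1-\alpha-\beta\log j)\le j(1-\varphi(\log j))=1.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:tree}
For every $s\ge1$ and $A\in\cA$, the gap can be located with probability at least $\frac23$ using $s$ Lanczos runs of length $O(\gamma^{-1}\log n)$ and $\Phi+O(1+\sqrt\Phi)$ counts.
\end{proposition}

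\begin{proof}
If $G\ge H\log H$, then $\Phi\ge H-1$ and Proposition~\ref{prop:interp}(b) suffices. Assume therefore that $G<H\log H$. By \eqref{eq:Phibounds}, either $G\le2\Phi$ or $G\le H^2\le4\Phi^2$. In both cases
\begin{equation}\label{eq:logG}
 \log(2+G)=O(1+\sqrt\Phi).
\end{equation}
We use the events in the proof of Proposition~\ref{prop:interp}(b). We also apply Lemma~\ref{lem:ladder} a second time, with $\delta=\frac13$, $K=2N$ and $\rho_0=12000K^2$, so that again $u=2s$. Below, $\rho_\ell$ denotes the radii of this second application. The three events fail with total probability at most $0.11$.

For $0\le\ell<H$, sort the candidates by $z$ and cut the list wherever consecutive values differ by more than $\rho_\ell/N$. Call the parts \emph{clusters of level $\ell$}. The $z$-values in such a cluster differ by at most $\rho_\ell$. For $\ell\ge1$, each cluster is a union of clusters of level $\ell-1$, its \emph{children}.

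Let $\alpha+\beta t$ be a piece of $\varphi$ with $\alpha H+\beta G=\Phi$. Independently for each cluster of each positive level, select one child at random, using the probabilities given by Lemma~\ref{lem:choice} for the relative cardinalities of the children. The \emph{representative} of a cluster of level $0$ is its smallest element. The representative of a higher cluster is that of its selected child.

Let $\cC_\ell$ be the cluster of level $\ell$ containing $\mu_*$. If $|\tau-z_*|\le\rho_\ell/K$, then $\near(\tau)\in\cC_\ell$ by \eqref{eq:near}. Since $\rho_H\ge k$, the guess $\tau_0$ identifies $\cC_{H-1}$. Once $\cC_\ell$ is known and $\ell\ge1$, the count at its representative identifies $\cC_{\ell-1}$, by Lemma~\ref{lem:ladder}(ii). We descend in this way to $\cC_0$, never repeating a count.

The representative changes only when $\cC_{\ell-1}$ is not the selected child of $\cC_\ell$. Conditionally on the sample vectors and the grid, these events are independent, and their expected number is at most
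\[
 \sum_{\ell=1}^{H-1}\Big(\alpha+\beta\log\frac{|\cC_\ell|}{|\cC_{\ell-1}|}\Big)\le\alpha H+\beta\log N\le\Phi+2 .
\]
The variance is at most the mean. By Chebyshev's inequality, the descent uses at most $\Phi+3+3\sqrt{\Phi+2}$ counts, except with probability $\frac19$.

Every element of $\cC_0$ has $z$-value within $\rho_0=48000N^2$ of $z_*$. By Remark~\ref{rem:finish}, another $O(\log(2+G))$ counts find $\mu_*$. The claim follows from \eqref{eq:logG} and $0.11+\frac19<\frac13$.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}

We now hide the position of the gap in a sequence of digits. Probes will carry little information about any of them, and a count will typically disclose just one.

\subsection{Information obtained from probes}

Fix distinct real numbers $\xi_1,\dots,\xi_J$ and positive integers $n_1,\dots,n_J$ with sum $n$. A \emph{uniform matrix} with these eigenvalues and multiplicities is the corresponding diagonal matrix conjugated by a Haar orthogonal matrix.

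\begin{lemma}\label{lem:probes}
Consider a randomized adaptive algorithm that makes at most $s$ probes and no counts. Let $\prob$ and $\prob'$ be the laws of its output on uniform $n\times n$ matrices with eigenvalues $\xi_j$ and multiplicities $n_j$ and $n_j+d_j$, respectively. Suppose that $n_j\ge2(s+|d_j|)$ whenever $d_j\ne0$. Then, for every event $E$,
\[
 \prob(E)^2\le\exp\Big(2s\sum_j\frac{d_j^2}{n_j}\Big)\,\prob'(E).
\]
\end{lemma}

\begin{proof}
Let $W_{t,j}$, for $t\le s$ and $j\le J$, be independent $\chi^2$ variables with $(n_j-t+1)_+$ degrees of freedom, where $\chi^2_0=0$. We first show that the output can be generated from these variables by a randomized procedure that does not otherwise use the multiplicities.

Let $\cS$ be the span of the vectors returned so far. It is spanned by eigenvectors with known eigenvalues. Hence a probe at $\vec x\in\cS$ can be omitted, and any other probe is equivalent to one at a unit vector $\vec v\in\cS^\perp$. We claim that, given the history before the $t$-th such probe, the restriction of $A$ to $\cS^\perp$ is uniform with multiplicities $(n_j-t+1)_+$. This is true for $t=1$.

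Assume it for $t$, and write $\vec v_j=\Pi_{\xi_j}\vec v$. The norms $\|\vec v_j\|$ have the same joint law as for fixed eigenspaces and a normalized Gaussian vector. Thus $(\|\vec v_j\|^2)_j$ is distributed as $(W_{t,j}/\sum_iW_{t,i})_j$. Given these norms, $(\vec v_j)_j$ is an orthogonal family in $\cS^\perp$ with sum $\vec v$. The orthogonal maps of $\cS^\perp$ that fix $\vec v$ act transitively on such families and preserve the conditional law. That law is therefore the unique invariant one, and it can be sampled knowing only $\cS$, $\vec v$ and the norms.

Given the $\vec v_j$, the law of $A$ on the new complement is invariant under all orthogonal maps of that complement. Almost surely, each positive multiplicity has decreased by one. This proves the claim for $t+1$ and completes the simulation.

By the Cauchy--Schwarz inequality, it remains to bound $\int f^2/f'$, where $f$ and $f'$ denote the joint densities of the $W_{t,j}$ with $d_j\neq0$ in the two cases. The other variables have the same law in both. Put $a=(n_j-t+1)/2$ and $d=d_j/2$, so that $a-|d|\ge n_j/4\ge1$. The variable $W_{t,j}$ contributes the factor
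\[
 \frac{\Gamma(a+d)\Gamma(a-d)}{\Gamma(a)^2}\le\exp\Big(\frac{2d^2}{a-|d|}\Big)\le\exp\Big(\frac{2d_j^2}{n_j}\Big).
\]
Here we used $(\log\Gamma)''(x)=\sum_{i\ge0}(x+i)^{-2}\le2/x$ for $x\ge1$. Multiplying over $t$ and $j$ gives the result.
\end{proof}

\subsection{A family of hard spectra}\label{subsec:hard}

Fix positive integers $h$ and $b_1,\dots,b_h$ with $\gamma\, b_1\cdots b_h<1$. Consider the ordered tree of height $h$ whose nodes at height $\ell\ge1$ have $b_\ell$ children. A leaf is described by its digits $\omega=(\omega_h,\dots,\omega_1)$, where $\omega_\ell\in\{0,\dots,b_\ell-1\}$ is the child taken at height $\ell$.

Assign to each node $v$ a closed interval $I_v\subset[0,1]$. The intervals of the leaves have length $\gamma$. The intervals of the children of $v$ are disjoint, are ordered from left to right, and lie in the interior of $I_v$. This is possible because the total length of the leaf intervals is less than $1$.

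Set $p_0=q_0=1$ and, for $1\le\ell\le h$,
\begin{equation}\label{eq:pq}
 p_\ell:=2^{\ell+4}s\,(b_\ell q_{\ell-1})^2,\qquad q_\ell:=p_\ell+b_\ell q_{\ell-1}.
\end{equation}
For each node $v$ at height $\ell$, place $p_\ell$ eigenvalues at each endpoint of $I_v$. Then $I_v$ contains $2q_\ell$ eigenvalues. Assuming $q_h\le k$, place another $k-q_h$ eigenvalues at the left endpoint of the root interval and $n-k-q_h$ at its right endpoint. We call the result the \emph{reference spectrum}.

Given a leaf $\omega$, let $v_\ell$ be its ancestor at height $\ell$. The spectrum $\Lambda_\omega$ is obtained from the reference spectrum as follows. For each $\ell\ge1$, add
\[
 \Delta_\ell:=(b_\ell-1-2\omega_\ell)\,q_{\ell-1}
\]
to the multiplicity of the left endpoint of $I_{v_\ell}$, and subtract it from that of the right endpoint. All multiplicities remain positive, since $|\Delta_\ell|<b_\ell q_{\ell-1}<p_\ell$. Each interval $I_v$ keeps its total number of eigenvalues.

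\begin{lemma}\label{lem:spectra}
A symmetric matrix with spectrum $\Lambda_\omega$ belongs to $\cA$, and $[\lambda_k,\lambda_{k+1}]=I_\omega$. Furthermore, the sequence \eqref{eq:pq} satisfies
\begin{align}
 q_h&\le(2^{17}s)^{2^h-1}&&\text{if }b_\ell\le2^{\ell+3}\text{ for all }\ell,\label{eq:size1}\\
 q_h&\le(2^7\bar b^{\,2}s)^{2^h-1}&&\text{if }b_\ell\le\bar b\text{ for all }\ell.\label{eq:size2}
\end{align}
\end{lemma}

\begin{proof}
Ignore at first the additional eigenvalues at the root. We claim that exactly $q_\ell$ eigenvalues in $I_{v_\ell}$ lie to the left of the interior of $I_\omega$. This holds for $\ell=0$. If it holds for $\ell-1$, then the number in question is
\[
 (p_\ell+\Delta_\ell)+2\omega_\ell q_{\ell-1}+q_{\ell-1}=p_\ell+b_\ell q_{\ell-1}=q_\ell .
\]
The additional eigenvalues raise the final number from $q_h$ to $k$, which proves the first statement.

From $q_\ell\le2^{\ell+5}sb_\ell^2q_{\ell-1}^2$ we obtain $q_h\le\prod_{\ell=1}^h(2^{\ell+5}sb_\ell^2)^{2^{h-\ell}}$. Both bounds now follow from $\sum_\ell2^{h-\ell}=2^h-1$ and $\sum_\ell\ell\,2^{h-\ell}\le2(2^h-1)$.
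\end{proof}

\subsection{Information obtained from counts}

The next result covers any interleaving of probes and counts. Its proof separates the two by answering them from different matrices.

\begin{proposition}\label{prop:lower}
Suppose that $\gamma\, b_1\cdots b_h<1$ and $q_h\le k$. Let $B_1,\dots,B_h$ be independent Bernoulli variables with means $1-1/b_\ell$. Then every $(s,F)$-algorithm fails on some matrix in $\cA$ with probability at least
\[
 \tfrac34\,\prob(B_1+\dots+B_h>F)^2 .
\]
\end{proposition}

\begin{proof}
Let $\pi_\omega$ be the failure probability on a uniform matrix with spectrum $\Lambda_\omega$. Consider also a modified experiment, in which counts are still answered from $\Lambda_\omega$ but probes are answered from a uniform matrix $A_0$ with the reference spectrum. If necessary, extend the algorithm to all sequences of answers, within its budget. Let $\tilde\pi_\omega$ be the probability that its output in this experiment misses the interior of $I_\omega$.

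\emph{Comparing the experiments.} For fixed $\omega$, the answer to a count is a fixed function of the shift. Building this function into the algorithm gives an algorithm that only makes probes. Lemma~\ref{lem:probes} applies to it, because $p_\ell\ge2(s+|\Delta_\ell|)$. By \eqref{eq:pq}, the exponent in that lemma is at most
\[
 4s\sum_{\ell=1}^h\frac{\Delta_\ell^2}{p_\ell}\le\sum_{\ell\ge1}2^{-\ell-2}=\frac14 .
\]
Hence $\pi_\omega\ge e^{-1/4}\tilde\pi_\omega^2\ge\frac34\tilde\pi_\omega^2$. By Jensen's inequality, it suffices to show that the average of $\tilde\pi_\omega$ over all leaves is at least $\prob(\sum_\ell B_\ell>F)$.

\emph{Reducing counts to guesses.} The nodes whose intervals contain a given $\mu$ form a path from the root, possibly empty. Fix a leaf $\sigma(\mu)$ whose path extends it. The modification by $\Delta_\ell$ affects the inertia at $\mu$ only if $\mu\in I_{v_\ell}$, and in that case $\omega$ and $\sigma(\mu)$ agree in the digits $h,\dots,\ell+1$. Consequently, the answer to a count at $\mu$ is determined by the digits $\omega_h,\omega_{h-1},\dots$ up to and including the first one that differs from $\sigma(\mu)$. If none differs, we take all the digits.

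We may thus regard a count as a guess $\sigma(\mu)$, in response to which these digits are disclosed. Regard the output as one last guess. Success requires this last guess to equal $\omega$.

\emph{Bounding the success of the guesses.} Draw $\omega$ uniformly. Condition on $A_0$ and on the internal randomness of the algorithm, both of which are independent of $\omega$. The digits are disclosed in the order $\omega_h,\omega_{h-1},\dots$. When $\omega_\ell$ is first disclosed, it is compared with a digit of the current guess. Let $B_\ell$ indicate that they differ; if $\omega_\ell$ is never disclosed, compare it with $0$ instead.

Both the occurrence of the disclosure and the digit used for comparison are determined by $\omega_h,\dots,\omega_{\ell+1}$. So the $B_\ell$ are independent, with means $1-1/b_\ell$. Each wrong guess stops at its first disagreement, and hence accounts for at most one index with $B_\ell=1$. If the last guess is correct, all digits have been disclosed and at most $F$ guesses were wrong. Success therefore implies $\sum_\ell B_\ell\le F$.
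\end{proof}

\section{Final tradeoffs}\label{sec:final}

\subsection{Choosing the number of vectors}

We first fix the number of counts and take a tree with one more level than that number.

\begin{theorem}\label{thm:vectors}
Let $1\le k\le n/2$, $0<\gamma<1$, $s\ge1$, $F\ge0$ and $M=2^{F+1}-1$.
\begin{enumerate}
\item[(a)] If $0<\delta\le\frac13$ and $s\ge16000\,\delta^{-1}k^{1/M}$, then $s$ Lanczos runs of length $O(\gamma^{-1}\log(n/\delta))$ and $F$ counts locate the gap of every $A\in\cA$ with probability at least $1-\delta$.
\item[(b)] If $s\le2^{-17}k^{1/M}$ and $\gamma<(8F+8)^{-(F+1)}$, then every $(s,F)$-algorithm fails on some $A\in\cA$ with probability greater than $\frac13$.
\item[(c)] If $s\le2^{-17}k^{1/M}$ and $\gamma<2^{-(F+1)}$, then every $(s,F)$-algorithm fails on some $A\in\cA$ with probability at least $3\cdot4^{-(F+2)}$. If instead $\gamma>2^{-(F+1)}$, then $F$ counts always suffice, without any probe.
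\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:interp}(a).

For (b), take $h=F+1$ and $b_\ell=\min\{2^{\ell+3},8h\}$. Then $\gamma\prod_\ell b_\ell<1$, and $q_h\le k$ by \eqref{eq:size1}. Since $\sum_\ell1/b_\ell\le\frac18+\frac18$, all the $B_\ell$ equal $1$ with probability at least $\frac34$. Proposition~\ref{prop:lower} gives a failure probability of at least $\frac{27}{64}>\frac13$.

For (c), take $h=F+1$ and $b_\ell=2$. The hypotheses of Proposition~\ref{prop:lower} hold for the same reasons, and $\prob(\sum_\ell B_\ell>F)=2^{-(F+1)}$. Finally, $F$ bisection steps either hit the gap or enclose it in an interval of length $2^{-F}$. If $\gamma>2^{-(F+1)}$, the midpoint of that interval lies in the gap.
\end{proof}

For fixed $F$ and a fixed failure probability below $3\cdot4^{-(F+2)}$, parts (a) and (c) exhibit a sharp threshold. As $\gamma$ decreases through $2^{-(F+1)}$, the required number of vectors jumps from zero to order $k^{1/M}$. It then stays of that order for all smaller $\gamma$.

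\subsection{Choosing the number of counts}

We now fix $s$ and place no restriction on the width of the gap.

\begin{theorem}\label{thm:counts}
Let $1\le k\le n/2$, $0<\gamma<1$ and $s\ge1$. Let $F_*$ be the least $F$ for which some $(s,F)$-algorithm succeeds on every $A\in\cA$ with probability at least $\frac23$. With $H$ and $\Phi$ as in \eqref{eq:H} and \eqref{eq:Phi},
\[
 |F_*-\Phi|=O(1+\sqrt\Phi).
\]
Moreover, $F_*\le H+O(1)$, and $F_*\ge H-6$ if $\gamma<(8H)^{-H}$. Both upper bounds are attained with $s$ Lanczos runs of length $O(\gamma^{-1}\log n)$.
\end{theorem}

\begin{proof}
The upper bounds are Propositions~\ref{prop:interp}(b) and~\ref{prop:tree}. For the lower bounds, note that the definition of $H$ gives
\begin{equation}\label{eq:minimal}
 (2s)^{2^{H-1}-1}<k\qquad\text{if }H\ge2 .
\end{equation}
Suppose that $\gamma<(8H)^{-H}$ and $H\ge7$, and put $F=H-7$. Then
\[
 (2^{17}s)^{2^{F+1}-1}\le(2s)^{32(2^{H-6}-1)}<k .
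\]
Theorem~\ref{thm:vectors}(b) shows that $F_*\ge H-6$. For $H\le6$ this inequality is trivial.

It remains to prove $F_*\ge\Phi-O(1+\sqrt\Phi)$. We may assume that $\Phi$ exceeds a large absolute constant; by \eqref{eq:Phibounds}, so do $H$ and $G$. Let $H'=\min\{H,\lceil G/\log2\rceil\}$. By \eqref{eq:Phibounds} and the identity following it, $\Phi(H',G)=\Phi$ and $\Phi\le H'\le2\Phi+1$. Define
\[
 r=1+\big\lceil\log_2\big(7+2\log_2(H'+1)\big)\big\rceil,\qquad h=H'-r\ge1,\qquad
 t=\min\Big\{\frac{G-1}{h},\log H'\Big\}.
\]
Put $b=\lfloor e^t\rfloor$ and write $t=(1-\nu)\log b+\nu\log(b+1)$ with $0\le\nu<1$. Let $\lfloor\nu h\rfloor$ of the numbers $b_1,\dots,b_h$ equal $b+1$, and let the others equal $b$.

Then $\sum_\ell\log b_\ell\le ht<G$, that is, $\gamma\prod_\ell b_\ell<1$. Also $b_\ell\le H'+1$, so \eqref{eq:size2} and \eqref{eq:minimal} give
\[
 q_h\le\big(2^7(H'+1)^2s\big)^{2^h-1}\le(2s)^{2^{r-1}(2^h-1)}\le(2s)^{2^{H-1}-1}<k .
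\]
Thus Proposition~\ref{prop:lower} applies.

Let $\bar B$ be the mean of $\sum_\ell B_\ell$. We have $h\varphi(\log H')\ge h-1\ge\Phi(h,G-1)-1$. Using the Lipschitz property of $\Phi$, we get
\[
 \bar B\ge h\varphi(t)-1\ge\Phi(h,G-1)-2\ge\Phi-r-3 .
\]
The variance is at most $h/4$. By Chebyshev's inequality, $\prob(\sum_\ell B_\ell>F)\ge\frac34$ whenever $F\le\bar B-\sqrt h$, and then the failure probability is at least $\frac{27}{64}$. Therefore $F_*>\Phi-r-3-\sqrt h$. Since $r+\sqrt h=O(\sqrt\Phi)$, the proof is complete.
\end{proof}

The formula for $\Phi$ joins two regimes. If $H\ge\log_2(1/\gamma)$, then $\Phi=\frac12\log_2(1/\gamma)$. For fixed $\gamma$, this is eventually the case as $k\to\infty$ with $s=k^{o(1)}$, and then $s$ vectors give the same value of $\Phi$ as one. If instead $\log(1/\gamma)/H\to\infty$, then $\Phi/H\to1$.

\begin{remark}
The factor $\frac12$ is due to the Lanczos run, and cannot be obtained by randomization alone. Take $\lceil1/\gamma\rceil-1$ disjoint closed intervals of length $\gamma$ in $[0,1]$. For each, consider a matrix with $k$ eigenvalues at its left endpoint and $n-k$ at its right endpoint. A shift lies in at most one interval, and for all the others the count reveals only a side. By induction, a deterministic algorithm with $F$ counts and no probes succeeds for at most $2^{F+1}-1$ intervals. Averaging shows that success probability $\frac23$ without probes requires $F\ge\log_2(1/\gamma)-O(1)$.
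\end{remark}

\subsection{Computational cost}

Algorithm~\ref{alg:basic} uses $sm$ matrix-vector products and $F$ factorizations. If desired, one further factorization checks its output with certainty. Since a matrix-vector product can be simulated by a probe, Theorem~\ref{thm:vectors} also bounds the least number of products needed with $F$ counts. For success probability $\frac23$ and $\gamma<(8F+8)^{-(F+1)}$, this number lies between
\[
 \Omega\big(k^{1/(2^{F+1}-1)}\big)\qquad\text{and}\qquad O\big(k^{1/(2^{F+1}-1)}\gamma^{-1}\log n\big).
\]
For fixed $F$ and $\gamma$, and $k$ proportional to $n$, this determines the exponent of $n$. We do not determine how much of the factor $\gamma^{-1}\log n$ is necessary.

\begin{remark}
The lower bounds cover the inertia of a factorization and any linear solves performed with it. They do not cover methods that inspect the entries of $A$ or of its factors, or that use the value of a determinant. The hard matrices are dense and have multiple eigenvalues. However, for a method that uses only counts and the Lanczos coefficients from independent Gaussian vectors, the law of the output depends only on the spectrum. Such a method fails equally on every symmetric matrix with the hard spectrum, including sparse ones.
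\end{remark}

\subsection{Literature comparison}

The closest work is \cite{BRS}. From it we take the use of upper and lower bounds to select shifts, and the observation that differences of Hutchinson estimates are more accurate than the estimates themselves. Its recommendation of one vector concerns the detection of gaps, and is consistent with our results on finding the gap with a given index. Lanczos information has also been used to choose shifts for factorizations. Lee et al.\ \cite{Lee} bracket $\lambda_k$ with Ritz values before bisecting, and discuss root-finding alternatives to bisection. Williams-Young, Beckman and Yang \cite{WBY} place shifts for spectrum slicing using an estimated spectral density. We know of no earlier doubly logarithmic bound on the number of counts for this problem, and of no lower bound for it that allows both counts and matrix-vector products.

Among lower bounds for products alone, the case $F=0$ is close in spirit to the hardness of computing the rank, proved by Sun, Woodruff, Yang and Zhang \cite{SWYZ}. Randomly rotated matrices with common eigenvalues and different multiplicities are used by Chewi et al.\ \cite{Chewi} and by Derezi\'nski, Epperly and Meyer \cite{DEM}, together with a reduction to block Krylov methods. Lemma~\ref{lem:probes} is an elementary relative of their arguments. Those bounds compare two spectra, which a single count can tell apart, and this is why we need a nested family.

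The search strategy and the nesting have precedents outside linear algebra. Repeatedly reducing an error to its square root is the mechanism behind the $\log\log n$ complexity of interpolation search in random tables \cite{YY,PIA} and of selection in randomly ordered streams \cite{GuM,CJP}. Padding nested blocks so that their median follows a hidden path is the idea of the reduction from tree pointer jumping to median finding in \cite{CCM}. Our contribution is to adapt these ideas to worst-case spectra and adaptive spectral probes, and to derive the matching bounds of Theorems~\ref{thm:vectors} and~\ref{thm:counts}.

\section{Conclusions}\label{sec:conclusions}

We have determined how starting vectors and inertia counts can be exchanged when locating the gap with a prescribed index. In the model of Section~\ref{sec:overview}, and for sufficiently narrow gaps, $F$ counts reduce the necessary number of vectors to order $k^{1/(2^{F+1}-1)}$ and no further. In particular, no bounded number of counts turns a single Lanczos run into a reliable method for all $k$ and $\gamma$, while $\log_2\log_2(2k)+O(1)$ counts do. The optimal dependence of the number of matrix-vector products on $\gamma$ remains open, as does the effect of making determinants available. We have not examined the practical performance of the algorithms or their behavior in finite precision.

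\end{document}
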